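# A factor-two limit on improving DeFi liquidations under concave power-law impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralised derivatives exchange that takes over distressed positions has to trade them away. Cao and Šiška showed that, for linear price impact and symmetric Poisson liquidations, it should dispose of a fixed fraction of its inventory per unit time. We ask how far any strategy, even one that knows all future liquidations, can improve on a rule of this kind. Our running cost is the temporary impact cost $k|\nu|^{1+\alpha}$ of trading at speed $\nu$ plus a quadratic inventory penalty. For $0\le\alpha\le1$ we construct an explicit rule whose fraction tunes itself. On every exogenous liquidation flow and every horizon, no schedule costs less than half as much, up to an arbitrarily small additive constant. For $\alpha>1$ no non-anticipating rule has this property. For square-root impact, no non-anticipating rule guarantees a factor below $1.878$, no Markov rule that trades towards zero guarantees $2.05$, and no fixed fraction guarantees any finite factor.

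*Keywords:* Optimal execution, Decentralised finance, Square-root impact, Competitive analysis, Prophet inequality.

## 1. Introduction

When a trader on a decentralised derivatives exchange runs out of margin, the exchange may take over the position and unwind it gradually. Trading quickly is expensive, while trading slowly exposes the insurance pool to price moves. Meanwhile further liquidations arrive, and they may add to the inventory or offset it.

Cao and Šiška [9] treat this as an ergodic control problem. With temporary impact coefficient $k$ and risk aversion $\phi$, their optimal speed is $\sqrt{\phi/k}$ times the inventory. The rule needs no estimate of the frequency or size of liquidations, which makes it attractive for a protocol.

There are two natural ways to try to improve it. First, margin accounts on a blockchain are often public, so liquidations may be partly predictable. Second, [9] adopts linear impact for tractability, while noting evidence for a square-root law. This raises a question.

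*How much can knowledge of the liquidation flow save over a simple rule that uses none, and does the answer survive when impact is concave?*

For power-law temporary impact we answer it in three steps.

1. For exponents in $[0,1]$, we give a rule against which even perfect foresight saves at most half the cost.
2. We construct a flow showing that this bound is exact for linear impact, nearly exact for square-root impact, and unattainable for exponents above one.
3. We show that, for exponents below one, a rule that trades towards zero needs more than the current inventory to attain it.

### 1.1. Existing literature

The execution model goes back to Almgren and Chriss [2], and its power-law version to Almgren [1]. Cayé, Herdegen and Muhle-Karbe [10] describe optimal trading under small nonlinear impact through a nonlinear ODE. Nutz, Webster and Zhao [13] unwind a stochastic order flow of known law. Bank, Dolinsky and Rásonyi [6] study foresight about prices. Brokmann et al. [8] find numerically that well-tuned linear strategies lose under 2% in a portfolio problem with nonlinear impact. Proposition 2.6 below shows that the loss can be unbounded for liquidation flows.

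Comparison with a clairvoyant on every input is the subject of competitive analysis. Both endpoints of our range have known discrete-time counterparts.

- For proportional costs ($\alpha=0$), Bansal et al. [7] obtain the factor $2$ on the line for arbitrary convex penalties, and the optimal memoryless factor $3$. Antoniadis and Schewior [4] show that $2$ is optimal for that class of penalties.
- For quadratic costs ($\alpha=1$), Sabag, Lale and Hassibi [14, Theorem 3] show that the standard linear-quadratic regulator has the optimal competitive ratio in scalar systems.

See [5, 11, 12] for higher dimensions and other classes of penalties. We know of no earlier result giving the factor $2$ for $0<\alpha<1$.

Two of our tools are standard in that literature: potential functions, and random inputs for lower bounds. The idea of balancing two kinds of cost is also borrowed. For instance, Andrew, Lin and Wierman [3] obtain the factor $2$ in speed scaling by equating them at every instant. In our problem instantaneous balancing cannot give $2$ when $\alpha<1$, by Theorem 2.3(ii). We balance the accumulated costs instead.

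### 1.2. Pathwise formulation of the liquidation problem

Fix $k,\phi>0$ and $\alpha\ge0$, and put $p=1+\alpha$. The temporary impact is $f(\nu)=k\operatorname{sgn}(\nu)|\nu|^\alpha$.

A *flow* is a càdlàg path $L:[0,\infty)\to\mathbb R$. The value $L_t$ is the initial inventory plus the net position taken over by time $t$. As in [9], it does not react to the exchange's trades. A *schedule* is a function $\nu\in L^p_{\rm loc}[0,\infty)$. Its inventory and cost are

$$Q^\nu_t=L_t-\int_0^t\nu_u\,du,\qquad C_T(\nu;L)=\int_0^T\big(k|\nu_t|^p+\phi(Q_t^\nu)^2\big)\,dt.\tag{1}$$

The *clairvoyant cost* is $C_T^*(L)=\inf_\nu C_T(\nu;L)$.

A *rule* is a measurable, non-anticipating map from flows to schedules. It is *$R$-competitive* if there is a constant $A$ such that its schedule satisfies

$$C_T(\nu;L)\le R\,C_T^*(L)+A\qquad\text{for all } L\text{ and }T.\tag{2}$$

The cost (1) omits permanent impact. In the model of [9], linear permanent impact lowers the long-run reward of every admissible strategy by the same amount, so (1) is the part that the exchange controls. Section 2.3 makes this precise.

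### 1.3. Our contribution

Our main result is the lower bound $C_T^*\ge\phi\int_0^T(Q^\circ_t)^2dt$ for $0\le\alpha\le1$, where $Q^\circ$ is the inventory of an explicit rule with one auxiliary state variable. Together with a counterexample, it shows that **a $2$-competitive rule exists if and only if $\alpha\le1$**.

In that range, $2$ is exactly the optimal factor among feedback rules whose speed ignores the signs of past inventories. The bound also determines the optimal ergodic cost in the Poisson model to within a factor of two.

## 2. Results

### 2.1. A self-tuning fraction and the clairvoyant bound

Let $0\le\alpha\le1$, and set

$$\theta=\frac{2\alpha}{1+\alpha},\qquad\varphi=\Big(\frac\phi k\Big)^{1/p}.$$

For $\alpha<1$, let $y_0$ be the unique solution in $(0,1)$ of the first equation below, and define $\beta$ by the second:

$$y_0^{1-\theta}=1-\frac{(1-\alpha)(3-y_0)}4,\qquad\beta=\frac{p^2(1-\alpha)}{4(1+3\alpha)}\,y_0^\theta.\tag{3}$$

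For $\alpha=1$, put $\beta=1$.

Given any $B_0>0$, the *self-tuning rule* is

$$\nu^\circ_t=\varphi\Big(\frac{\varphi B_t}{\beta\phi}\Big)^{\frac{1-\alpha}{1+3\alpha}}Q^\circ_t,\qquad\dot B_t=\phi(Q_t^\circ)^2-k|\nu^\circ_t|^p,\tag{4}$$

where $Q^\circ=Q^{\nu^\circ}$. The variable $B$ records by how much the accumulated inventory penalty exceeds the accumulated execution cost. The fraction traded grows with this excess. For square-root impact it is proportional to $B^{1/5}$. For linear impact it is constant, and (4) is the rule of [9].

**Theorem 2.1.** *Let $0\le\alpha\le1$. For every flow, (4) has a unique global solution, and $B_t>0$ for all $t$. For every $T$,*

$$\phi\int_0^T(Q_t^\circ)^2\,dt\le C_T^*(L).\tag{5}$$

*Consequently $C_T(\nu^\circ;L)\le2\,C_T^*(L)+B_0$.*

The proof is in Sections 5.1–5.3.

### 2.2. Limits on better rules

Define

$$M_p=\frac1\pi\int_0^\pi|\cos u|^p\,du,\qquad\underline R(\alpha)=\frac{2(3+\alpha)}{1+\alpha+4M_p}.$$

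**Theorem 2.2.** *Let $\alpha\ge0$. Every $R$-competitive rule has $R\ge\underline R(\alpha)$, even if (2) is required only for piecewise constant flows. In particular, $R\ge2$ if $\alpha=1$, and $R>2$ if $\alpha>1$.*

A *feedback rule* computes its speed from the inventory path observed so far. We assume that this speed is a locally bounded measurable function of time along each càdlàg inventory path, and we require (2) for every solution of the closed-loop equation.

A feedback rule is *sign-blind* if $\nu_t=\operatorname{sgn}(Q_t)v_t$, where $v_t$ depends only on $(|Q_u|)_{u\le t}$. Both (4) and the rule of [9] are sign-blind.

**Theorem 2.3.**

*(i) For every $\alpha\ge0$, an $R$-competitive sign-blind rule has $R\ge2$.*

*(ii) Let $0\le\alpha<1$. If a Markov rule $\nu_t=\psi(Q_t)$ with $q\psi(q)\ge0$ is $R$-competitive, then*

$$R\ge2+\sup_{u>0}\frac{\sinh^2\big(\frac{1-\alpha}{1+\alpha}u\big)}{\cosh^2u}>2.$$

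*No rule $\nu_t=\kappa Q_t$ with constant $\kappa\ge0$ is $R$-competitive for finite $R$.*

These theorems are proved in Sections 5.4 and 5.5.

### 2.3. Consequences for the ergodic problem

In the *Poisson model* of [9], $L_0$ is deterministic, and long and short positions each arrive at rate $\lambda$. Their sizes are independent copies of a random variable $\zeta\ge0$ with mean $\eta$ and $m_2=\mathbb E\zeta^2\in(0,\infty)$. With inverse leverage $r$, initial price $S_0$ and permanent impact coefficient $b\ge0$, the reduced reward of [9] becomes

$$J(\nu)=2\lambda\eta rS_0-\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[C_T(\nu;L)+b\int_0^T\nu_tQ^\nu_t\,dt\Big].$$

Call a progressively measurable $\nu$ *admissible* if $\mathbb EC_T<\infty$ for all $T$ and $\mathbb E(Q^\nu_T)^2=o(T)$. The last condition prevents a strategy from building an ever larger position and booking its own price impact as a gain. Put

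$$\gamma=\sup_{\nu\text{ admissible}}J(\nu),\qquad\bar\gamma=2\lambda\eta rS_0-b\lambda m_2,\qquad c^*=\limsup_{T\to\infty}\frac1T\,\mathbb EC_T^*(L).$$

**Corollary 2.4.** *In the Poisson model with $0\le\alpha\le1$, the self-tuning rule is admissible and*

$$c^*\le\bar\gamma-\gamma\le\bar\gamma-J(\nu^\circ)\le2c^*.$$

For linear impact the value of foresight can be computed exactly, including the clairvoyant's gain from permanent impact. This is a routine linear-quadratic calculation in the spirit of [14]. We include it because it shows that Corollary 2.4 is sharp.

**Proposition 2.5.** *In the Poisson model, let $\alpha=1$ and $\chi:=b/(2\sqrt{k\phi})<1$. Then*

$$2\lambda\eta rS_0-\gamma=2(1+\chi)\lambda m_2\sqrt{k\phi},$$

$$\lim_{T\to\infty}\frac1T\,\mathbb E\inf_\nu\Big[C_T(\nu;L)+b\int_0^T\nu_tQ_t^\nu\,dt\Big]=(1-\chi^2)\lambda m_2\sqrt{k\phi}.$$

*Moreover, $\bar\gamma-\gamma=2c^*$.*

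The first formula is that of [9, Theorem 2.1], except that the second moment $m_2$ replaces the $\eta^2$ printed there. The two agree for deterministic sizes.

For $0<\alpha<1$, a fixed fraction can fail even within the Poisson model, and even when it is fitted to the true law.

**Proposition 2.6.** *Fix $0<\alpha<1$ and $k,\phi,\lambda>0$, and let $L_0=0$. There is a sequence of two-point laws for $\zeta$ along which $\bar\gamma-J(\nu^\circ)$ stays bounded, while $\inf_{\kappa>0}\big(\bar\gamma-J(\kappa Q)\big)\to\infty$.*

### 2.4. Numerical values

The table evaluates the competitive factors above. Lower bounds are rounded down.

| | Spread, $\alpha=0$ | Square root, $\alpha=\frac12$ | Linear, $\alpha=1$ |
|---|---|---|---|
| Best fixed fraction | $\infty$ | $\infty$ | $2$ |
| Markov rules trading towards zero | $\ge3$ | $\ge2.051$ | $\ge2$ |
| Self-tuning rule | $2$ | $2$ | $2$ |
| All rules | $\ge1.691$ | $\ge1.878$ | $\ge2$ |

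For square-root impact, the guarantee of (4) is therefore within 6.5% of the best possible.

## 3. Parameter calibration

The self-tuning rule uses only $k$, $\alpha$, the risk aversion $\phi$ and the arbitrary initial value $B_0$. The impact parameters can be fitted to order book snapshots as in [9, Section 3], using a logarithmic regression. The constant $\beta$ equals $1/4$ for $\alpha=0$ and is approximately $0.04917$ for $\alpha=\frac12$.

An error in $k$ has a controlled effect. Suppose (4) is run with $\hat k$ in place of $k$. Theorem 2.1 for the parameter $\hat k$ gives

$$\phi\int_0^T(Q^\circ)^2\,dt\le\max\Big(1,\frac{\hat k}k\Big)C_T^*,\qquad\hat k\int_0^T|\nu^\circ|^p\,dt\le\phi\int_0^T(Q^\circ)^2\,dt+B_0.$$

The rule is therefore still $\big(1+\max(k/\hat k,\hat k/k)\big)$-competitive.

## 4. Conclusion

The flow-independent rule of Cao and Šiška has a counterpart for every power-law impact with exponent in $[0,1]$. For exponents below one the fraction must vary, and one running balance is enough to set it. Up to the constant $B_0$, no information about future liquidations can then save more than half of the temporary impact and inventory costs.

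We have not determined the best factor over all rules when $\alpha<1$. It lies in $[\underline R(\alpha),2]$. Our proof also uses the scaling of a power law, so it leaves open whether $2$ is attainable for other concave impact functions.

## 5. Proofs

### 5.1. Normalisation and well-posedness

Replace $t$ by $\varphi t$, $\nu$ by $\nu/\varphi$ and $B$ by $\varphi B/\phi$. The cost becomes $\phi/\varphi$ times the cost with $k=\phi=1$. In the Poisson model $\lambda$ becomes $\lambda/\varphi$, and for $\alpha=1$ the coefficient $b$ becomes $2\chi$. We therefore take $k=\phi=1$ throughout.

For $0\le\alpha\le1$, write $\varepsilon=1-\alpha$. We will use

$$p\theta=2\alpha,\qquad p(1-\theta)=\varepsilon,\qquad p(1+\theta)=1+3\alpha,\qquad p(2-\theta)=2.$$

With $s=(B/\beta)^{1/(1+\theta)}$ and $q=Q^\circ/s$, the rule (4) reads

$$\nu^\circ=s^{2-\theta}q,\qquad\dot B=s^2(q^2-|q|^p).\tag{6}$$

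Let $V_t=\int_0^t\nu^\circ du$. The pair $(V,B)$ solves an ODE whose right-hand side is measurable in $t$ and locally Lipschitz on $\mathbb R\times(0,\infty)$, uniformly on bounded time intervals. Hence there is a unique maximal solution.

Since $\dot V$ is a positive multiple of $L-V$, we have

$$|V_t|\le\sup_{u\le t}|L_u|,\qquad|Q^\circ_t|\le2\sup_{u\le t}|L_u|.\tag{7}$$

Also $-(B/\beta)^{2/(1+\theta)}\le\dot B\le(Q^\circ)^2$. As $2/(1+\theta)\ge1$, the variable $B$ can reach neither $0$ nor $\infty$ in finite time. The solution is global.

### 5.2. Construction of the potential

In this section $0\le\alpha<1$. The function $y\mapsto y^{1-\theta}-1+\varepsilon(3-y)/4$ is concave, negative at $0$ and positive at $1$. It therefore has a unique zero $y_0\in(0,1)$, and it is positive on $(y_0,1]$. Set

$$\omega=y_0^\theta,\qquad\delta=\frac{\varepsilon\omega}4,\qquad x_0=\frac{p\omega}2.$$

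Then $\beta=p\delta/(1+\theta)$. Multiplying the first equation of (3) by $\omega$ gives

$$(1-\delta)y_0=\omega-3\delta=\frac{p(1+\theta)\omega}4,\qquad x_0=\delta+(1-\delta)y_0.\tag{8}$$

**Lemma 5.1.** *We have $\alpha y_0^2+\delta\le x_0^2$.*

*Proof.* We first show that $y_0\ge\underline y:=1/(1+2p)$. By the sign property above, it suffices to show that

$$(1+2p)^\theta\le(1+2p)\Big(1-\frac{3\varepsilon}4\Big)+\frac\varepsilon4=1+4\alpha-\frac32\alpha\varepsilon.\tag{9}$$

Taylor's formula gives

$$(1+2p)^\theta=1+4\alpha-8\alpha\varepsilon\int_0^1(1-t)(1+2pt)^{-2/p}\,dt.$$

By Bernoulli's inequality, $1+2pt\le(1+2t)^p$. The integral is therefore at least

$$\int_0^1\frac{1-t}{(1+2t)^2}\,dt=\frac{2-\log3}4>\frac3{16},$$

which proves (9).

Next put $z(y)=(3-y)/4$. From $y_0=\omega(1-\varepsilon z(y_0))$ and $p^2=\varepsilon^2+4\alpha$ we obtain

$$x_0^2-\alpha y_0^2-\delta=\frac{\varepsilon\omega^2}{4y_0}K(y_0),\qquad K(y)=\alpha y(3-y)\big(2-\varepsilon z(y)\big)-1+\frac34\varepsilon(1+y).$$

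The function $K$ is increasing on $[0,1]$, so it is enough to check that $K(\underline y)\ge0$. Here $z=z(\underline y)$ lies in $[\frac23,\frac34]$, and $z(2-\varepsilon z)$ is increasing on that interval. Thus

$$\frac{K(\underline y)}{\underline y}=4\alpha z(2-\varepsilon z)-\frac{\alpha(7+3\alpha)}2\ge\alpha\Big(\frac{32+16\alpha}9-\frac{7+3\alpha}2\Big)\ge0.\qquad\square$$

For $x\ge x_0$, write $x=\delta+(1-\delta)y$ with $y\ge y_0$. Define

$$U(x)=\begin{cases}x^2,&0\le x\le x_0,\\[1mm]\dfrac{p(1-\delta)}{1+\theta}\,y^{1+\theta},&x\ge x_0,\end{cases}\qquad\mu(x)=\frac{xU'(x)-(1+\theta)U(x)}{(1+\theta)\beta}.$$

By (8), both branches have value $x_0^2$ and slope $p\omega=2x_0$ at $x_0$. So $U$ is $C^1$. Direct calculation gives

$$\begin{aligned}&U'=p\omega t,&&\mu=\omega t^2&&\text{for }x=tx_0,\ 0\le t\le1,\\&U'=py^\theta,&&\mu=y^\theta&&\text{for }x\ge x_0.\end{aligned}\tag{10}$$

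On $[x_0,\infty)$ the function $U'$ is concave, and its right derivative at $x_0$ is $4\theta/(1+\theta)\le2$. Hence

$$0\le U'(x)\le2x\qquad\text{for all }x\ge0.\tag{11}$$

**Proposition 5.2.** *For all $x\ge0$ and $q,v\in\mathbb R$,*

$$U'(x)(v-q)-\mu(x)(q^2-|q|^p)\le|v|^p+(q-x)^2-q^2.\tag{12}$$

*Proof.* The right-hand side minus the left-hand side is

$$\Delta=|v|^p-U'v+\mu\,(q^2-|q|^p)-(2x-U')q+x^2.$$

By (11), replacing $q$ and $v$ by their absolute values does not increase $\Delta$. So assume $q,v\ge0$. The weighted arithmetic–geometric mean inequality gives

$$q^2-q^p\ge\varepsilon(q^2-q),\qquad v^p-pw^\theta v\ge-\alpha w^2\quad(w>0).\tag{13}$$

*The case $x\le x_0$.* The claim is clear at $x=0$. Let $x=tx_0$ with $0<t\le1$. Then $U'=2x=pty_0^\theta\le p(ty_0)^\theta$. Using (10), (13), the bound $q^2-q\ge-\frac14$ and Lemma 5.1,

$$\Delta\ge t^2\big(x_0^2-\alpha y_0^2-\delta\big)\ge0.$$

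*The case $x\ge x_0$.* By (10) and (13), followed by minimisation over $q$,

$$\Delta\ge\varepsilon y^\theta q^2-2(x-\alpha y^\theta)q+x^2-\alpha y^2\ge\frac{G(y)}\varepsilon,$$

where

$$G(y)=\varepsilon(x^2-\alpha y^2)-y^{-\theta}(x-\alpha y^\theta)^2,\qquad x=\delta+(1-\delta)y.$$

We have $G(1)=0$ and $G'(1)=\theta(1-\alpha^2)-2\alpha\varepsilon=0$. Since $x_0-\alpha\omega=\varepsilon\omega/2$, Lemma 5.1 also gives

$$G(y_0)=\varepsilon(x_0^2-\alpha y_0^2-\delta)\ge0.$$

We claim that $G'''\ge0$ on $[y_0,\infty)$. With $\ell=(1-\delta)y$, differentiation gives $G'''(y)=\theta y^{-3-\theta}N$, where

$$N=(1+\theta)(2+\theta)\delta^2-2(1-\theta^2)\delta\ell+(1-\theta)(2-\theta)(\ell^2-\alpha^2y^{2\theta}).$$

Put $\tau=(1-\theta)\ell/\delta$. By (8), $\tau\ge1+\theta$. By (11), $\alpha y^\theta=\frac\theta2U'\le\theta(\delta+\ell)$. Therefore

$$(1-\theta)(\ell^2-\alpha^2y^{2\theta})\ge(1-\theta)\big(\ell+\theta(\delta+\ell)\big)\big(\ell-\theta(\delta+\ell)\big)\ge(1+\theta)\delta^2\tau(\tau-\theta).$$

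Since $2-\theta\ge1$, it follows that

$$\frac N{(1+\theta)\delta^2}\ge2+\theta-2\tau+\tau(\tau-\theta)=1+(\tau-1)(\tau-1-\theta)>0.$$

This proves the claim.

Finally, write

$$G(y)=(y-1)^2H(y),\qquad H(y)=\int_0^1(1-t)\,G''\big(1+t(y-1)\big)\,dt.$$

By the claim, $H$ is nondecreasing on $[y_0,\infty)$. As $y_0<1$ and $G(y_0)\ge0$, we have $H(y_0)\ge0$. Hence $G\ge0$ on $[y_0,\infty)$. $\square$

For $\alpha=1$, take $U(x)=x^2$ and $\mu=0$. Then (12) is just $(v-x)^2\ge0$.

### 5.3. Proof of Theorem 2.1

Let $\nu$ be any schedule, and put

$$D_t=Q^\circ_t-Q_t^\nu=\int_0^t(\nu_u-\nu^\circ_u)\,du.$$

The flow cancels, so $D$ is absolutely continuous and $D_0=0$. Define

$$\Phi(D,B)=s^{1+\theta}\,U(|D|/s),\qquad s=(B/\beta)^{1/(1+\theta)}.$$

This function is nonnegative and $C^1$ on $\mathbb R\times(0,\infty)$, and it vanishes at $D=0$.

Suppose $D_t\ge0$. Put $x=D_t/s$, $q=Q_t^\circ/s$ and $v=\nu_t/s^{2-\theta}$. Then $\partial_D\Phi=s^\theta U'(x)$ and $\partial_B\Phi=-\mu(x)$. By (6) and (12), for almost every such $t$,

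$$\frac d{dt}\Phi(D_t,B_t)=s^2\big[U'(x)(v-q)-\mu(x)(q^2-|q|^p)\big]\le|\nu_t|^p+(Q_t^\nu)^2-(Q_t^\circ)^2.$$

If $D_t<0$, the same bound follows after reversing the signs of $x$, $q$ and $v$. Integrating gives

$$0\le\Phi(D_T,B_T)\le C_T(\nu;L)-\int_0^T(Q^\circ_t)^2\,dt.$$

Taking the infimum over $\nu$ proves (5). The equation for $B$ then yields

$$C_T(\nu^\circ;L)=2\int_0^T(Q_t^\circ)^2\,dt+B_0-B_T\le2C_T^*(L)+B_0.\qquad\square$$

### 5.4. Proof of Theorem 2.2

Let $a=\sqrt{p/2}$ and $\kappa=1/a$, so that $2a=p\kappa$. Let $\xi$ be a stationary Markov process on $\{-1,1\}$ that changes sign at rate $\kappa/2$. Consider the random flow

$$L_t=a\xi_t+\int_0^t\xi_u\,du.$$

The schedule $\nu=\xi$ has inventory $a\xi$, so $C_T^*\le(1+p/2)T$ on every path.

*The cost of a rule.* Let $\nu$ come from an $R$-competitive rule, and put $D_t=\int_0^t(\nu-\xi)\,du$. By (2), $D$ is bounded by a deterministic constant on each bounded time interval. Convexity gives $|\nu|^p\ge1+p\xi\dot D$, and $Q^\nu=a\xi-D$. Hence

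$$|\nu|^p+(Q^\nu)^2\ge1+\frac p2+p\,(\xi\dot D-\kappa\xi D)+D^2.$$

The process $\xi_t+\kappa\int_0^t\xi\,du$ is a martingale and $D$ is adapted, so

$$\mathbb E\int_0^T(\xi\dot D-\kappa\xi D)\,dt=\mathbb E[\xi_TD_T].$$

With $g(T)=\mathbb E\int_0^TD^2dt$, we conclude that

$$\mathbb EC_T(\nu;L)\ge\Big(1+\frac p2\Big)T+g(T)-p\sqrt{g'(T)}.\tag{14}$$

*The clairvoyant cost.* Let $Y_t=\kappa\int_t^\infty e^{-\kappa(u-t)}\xi_u\,du$. Then $|Y|\le1$ and $\dot Y=\kappa(Y-\xi)$. The schedule $Y_t+aY_0\mathbf 1_{[0,1]}(t)$ has inventory $a(\xi_t-Y_t)$ for $t\ge1$.

In reversed time, $(\xi,Y)$ is a stationary Markov process with generator

$$\mathcal Gh(\xi,y)=\kappa(\xi-y)\,\partial_yh(\xi,y)+\frac\kappa2\big(h(-\xi,y)-h(\xi,y)\big).$$

Applying $\mathbb E\,\mathcal Gh=0$ to $y^{2j}$ and to $\xi y^{2j-1}$ gives

$$\mathbb EY^{2j}=\mathbb E[\xi Y^{2j-1}]=\frac{2j-1}{2j}\,\mathbb EY^{2j-2},\qquad j\ge1.$$

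These are the even moments of the cosine of a uniform angle, and they determine the law of the bounded variable $Y^2$. Thus $\mathbb E|Y|^p=M_p$. The case $j=1$ gives $\mathbb E(\xi-Y)^2=\frac12$. Therefore

$$\mathbb EC_T^*\le\Big(M_p+\frac p4\Big)T+O(1).\tag{15}$$

*Comparison.* Suppose that $R<(1+p/2)/(M_p+p/4)=\underline R(\alpha)$. Then (2), (14) and (15) imply $g(T)+1\le p\sqrt{g'(T)}$ for all large $T$. This forces $g$ to become infinite in finite time, a contradiction.

*Piecewise constant flows.* For $0<h\le1$, give the rule the flow

$$L^h_t=a\xi_t+\int_0^{h\lfloor t/h\rfloor}\xi_u\,du.$$

It is adapted and piecewise constant, and $|L^h-L|\le h$. For every schedule, Minkowski's inequality gives

$$\big|C_T(\nu;L)^{1/2}-C_T(\nu;L^h)^{1/2}\big|\le h\sqrt T.$$

Since $C_T^*(L)\le(1+p/2)T$, inequality (2) for $L^h$ implies

$$C_T(\nu;L)\le RC_T^*(L)+A+A'hT\qquad(T\ge1),$$

with $A'$ independent of $h$, $T$ and the path. For small $h$ the same contradiction follows.

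Finally, $\underline R(\alpha)-2$ has the sign of $\frac12-M_p$, which is the sign of $p-2$. $\square$

### 5.5. Proof of Theorem 2.3

A feedback rule can be made to follow any càdlàg inventory path $Q$. Compute its speed $\nu$ along $Q$, and take $L=Q+\int_0^\cdot\nu\,du$.

(i) Let $v_t$ be the speed prescribed when $|Q|\equiv1$, and put $E_T=\int_0^T|v|^pdt$. Along every such path the rule pays $T+E_T$.

If $Q\equiv1$, the schedule $v+\mathbf 1_{[0,1]}$ costs $E_T+O(1)$, with a constant independent of $T$.

If instead $Q$ changes sign every $h$ units of time, then $\int_0^tQv\,du\to0$ boundedly on $[0,T]$ as $h\to0$. The cost of the zero schedule therefore tends to $T$.

Adding the two instances of (2) gives $2(T+E_T)\le R(T+E_T)+O(1)$. Letting $T\to\infty$ shows that $R\ge2$.

(ii) Let $Z$ be a random variable with at most two values. Let $Q$ alternate between them with period $h$, spending fractions of time equal to their probabilities. Then $L_t=Q_t+t\,\mathbb E\psi(Z)+O(h)$, uniformly in $t$.

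Compare the rule with the schedule $\mathbb E\psi(Z)+(\mathbb EZ)\mathbf 1_{[0,1]}$. Dividing (2) by $T$, and letting first $T\to\infty$ and then $h\to0$, gives

$$\mathbb E\big[Z^2+|\psi(Z)|^p\big]\le R\big(\operatorname{Var}Z+|\mathbb E\psi(Z)|^p\big).\tag{16}$$

For constant $Z=q\ne0$, this says $q^2\le(R-1)|\psi(q)|^p$. So $R>1$ and

$$\kappa(q):=\psi(q)/q\ge(R-1)^{-1/p}|q|^{1-\theta}.\tag{17}$$

Since $\theta<1$, this already excludes a constant fraction.

Now take $q_1,q_2>0$, and write $\kappa_1=\kappa(q_1)$ and $\kappa_2=\kappa(-q_2)$. Let $Z$ equal $q_1$ or $-q_2$, with probabilities proportional to $\kappa_2q_2$ and $\kappa_1q_1$ respectively. Then $\mathbb E\psi(Z)=0$, and the left-hand side of (16) is at least $\frac R{R-1}\mathbb EZ^2$. Hence

$$R\ge2+\frac{(\mathbb EZ)^2}{\operatorname{Var}Z}=2+\frac{q_1q_2}{(q_1+q_2)^2}\cdot\frac{(\kappa_1-\kappa_2)^2}{\kappa_1\kappa_2}.\tag{18}$$

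Fix $u>0$, and apply (18) to consecutive terms of $z_j=(-e^{2u})^j$. The first factor equals $1/(4\cosh^2u)$. By (17),

$$\limsup_{j\to\infty}\frac{\kappa(z_{j+1})}{\kappa(z_j)}\ge e^{2(1-\theta)u}.$$

The limit superior of the second factor is therefore at least $4\sinh^2((1-\theta)u)$. As $1-\theta=(1-\alpha)/(1+\alpha)$, the result follows. $\square$

### 5.6. Proofs of Corollary 2.4 and Proposition 2.5

*Proof of Corollary 2.4.* The flow is a square-integrable martingale whose predictable quadratic variation is $2\lambda m_2t$. For adapted $\nu$ with finite expected cost, Itô's formula for $Q^2$ gives

$$\mathbb E\int_0^T\nu Q\,dt=\lambda m_2T+\tfrac12\big(L_0^2-\mathbb EQ_T^2\big).\tag{19}$$

Every admissible strategy therefore satisfies

$$\bar\gamma-J(\nu)=\limsup_{T\to\infty}\frac1T\,\mathbb EC_T(\nu;L).\tag{20}$$

The asserted inequalities follow from (20) and Theorem 2.1 once $\nu^\circ$ is known to be admissible.

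The rule $\nu=Q$ has bounded second moments, so $\mathbb EC_T^*=O(T)$. By Theorem 2.1, $\mathbb EC_T(\nu^\circ;L)=O(T)$ as well. The function $w(t)=\mathbb E(Q_t^\circ)^2$ is finite by (7) and Doob's inequality. Since $\nu^\circ Q^\circ\ge0$, equation (19) gives $w(T)\le w(t)+2\lambda m_2(T-t)$ for $t\le T$. Averaging over $t\in[T-\sqrt T,T]$ yields $w(T)=O(\sqrt T)$. $\square$

*Proof of Proposition 2.5.* We have $\nu^2+Q^2=(\nu-Q)^2+2\nu Q$. By (19) and (20), the rule $\nu^\circ=Q^\circ$ is optimal and $\bar\gamma-\gamma=2\lambda m_2$. This gives the first formula.

For any schedule $\nu$, put $D=Q^\circ-Q^\nu$, so that $\nu=Q^\circ+\dot D$. Expanding the squares gives

$$\begin{aligned}C_T(\nu;L)+2\chi\int_0^T\nu Q^\nu dt={}&(1-\chi^2)\int_0^T(Q^\circ)^2dt+(1-\chi)D_T^2\\&+\int_0^T\big(\dot D-D+(1+\chi)Q^\circ\big)^2dt.\end{aligned}$$

The last two terms are nonnegative. To make them small for $T\ge1$, let

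$$\bar D_t=(1+\chi)\int_t^Te^{t-u}Q^\circ_u\,du,\qquad D_t=\bar D_t-\bar D_0(1-t)_+.$$

Their sum is then $\frac73\bar D_0^2$, whose expectation is bounded in $T$. Since $\mathbb E(Q_t^\circ)^2\to\lambda m_2$, the second formula follows. Its case $\chi=0$ gives $c^*=\lambda m_2$, so $\bar\gamma-\gamma=2c^*$. $\square$

### 5.7. Proof of Proposition 2.6

For $n\ge2$, let $\zeta=n$ with probability $n^{-1-\theta}$, and $\zeta=1$ otherwise. Then $\mathbb E\zeta^{1+\theta}\le2$, while $m_2\ge n^{1-\theta}\to\infty$.

Consider the schedule that unwinds each arriving position separately, at exponential rate $\zeta^{1-\theta}$. Given the arrival times and sizes, the signs are independent and symmetric. The expected squared inventories therefore add. For the speeds $v_i$ of the separate positions, $p\le2$ gives

$$\mathbb E\Big|\sum_i\pm v_i\Big|^p\le\Big(\sum_iv_i^2\Big)^{p/2}\le\sum_i|v_i|^p.$$

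A single position costs $(\frac12+\frac1p)\zeta^{1+\theta}$ over its lifetime, and positions arrive at rate $2\lambda$. Hence $c^*\le6\lambda$. Corollary 2.4 gives $\bar\gamma-J(\nu^\circ)\le12\lambda$.

Now let $\nu=\kappa Q$ with $\kappa>0$. Then $\mathbb EQ_t^2\to\lambda m_2/\kappa$. Averaging over the sign of the latest arrival and using convexity, $\mathbb E|Q_t|^p$ is at least the $p$-th moment of what remains of that position. Its initial size is at least $1$, and its age is asymptotically exponential with rate $2\lambda$. Thus (20) gives

$$\bar\gamma-J(\kappa Q)\ge\frac{\lambda m_2}\kappa+\frac{2\lambda\kappa^p}{2\lambda+p\kappa}.$$

For $\kappa\le\sqrt{m_2}$, the first term is at least $\lambda\sqrt{m_2}$. Since $p>1$, the second term increases to infinity with $\kappa$, so it diverges uniformly over $\kappa\ge\sqrt{m_2}$ as $n\to\infty$. The infimum over $\kappa$ therefore tends to infinity. $\square$
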